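# Square-Root Regret for Restless Bandits with Higher-Order Markov Arms and Feature Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a restless Markov bandit, every arm evolves on its own and only the pulled arm is observed. Ortner, Ryabko, Auer and Munos (2012) obtained $\tilde O(\sqrt T)$ regret against the optimal policy for first-order arms, and left open even the case of order two. We study arms of any order $m$ whose transition probabilities are linear in a known $d$-dimensional feature mapping, which includes all tabular chains. We give an algorithm with $\tilde O(\sqrt T)$ regret under a forgetting condition that is the usual mixing assumption when $m=1$. If the laws of the next $m$ symbols after any two pasts are within a factor $\alpha$, the regret is $\tilde O\big((m/\alpha)^{5/2}d\sqrt T\big)$, regardless of the numbers of arms and states. A lower bound of $\Omega(d\sqrt T)$ shows that the dependence on $d$ and $T$ is optimal up to logarithmic factors.

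## 1 Introduction

Restless bandits model resources that keep changing while nobody watches them, such as radio channels and servers. A good policy uses recent observations to predict which arm is about to pay, and it can earn much more than the best single arm. Existing frequentist $\sqrt T$ guarantees against the optimal policy treat first-order chains (Ortner et al., 2012; Wang et al., 2020). There one pull reveals the whole state of an arm, so the last observation and its age summarize the past.

This fails as soon as the next symbol depends on the last two. An arm that is pulled at every other round never reveals its state, and arbitrarily old observations remain informative. Ortner et al. (2012, "Extensions and Outlook") point out that their approach breaks down for this reason. Truncating the history does not repair it. Accuracy $1/\sqrt T$ needs a window of logarithmic length, and the number of such windows is a power of $T$. This leads to the following question.

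> *Is $\sqrt T$ regret against the optimal policy attainable when restless arms have memory?*

We show that it is, provided that the arms forget their initial condition. We start from the linear kernel argument of Zhou, He and Gu (2020). When transition probabilities are linear in a parameter, every prediction error is a linear functional of the parameter error. A determinant argument then limits how often an optimistic learner can be wrong, however large the state space is.

In our problem, predictions pass through unobserved transitions, so they are ratios of polynomials of high degree in the parameter. We restore linearity by occasionally pulling one arm $m+1$ times in a row, which exposes a complete transition. Such probes are costly. About $\sqrt T$ of them give accuracy $T^{-1/4}$, which is too coarse for choosing a policy. However, we prove that the *nonlinear part* of the prediction error is of the order of the *square* of this accuracy. The linear part is then handled by optimism.

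The paper makes three contributions.

- We propose Upper-Confidence Restless learning with Probes (UCRP), which has $\tilde O(\sqrt T)$ regret for arms of any order under a forgetting condition. We know of no earlier $\sqrt T$ bound against the optimal policy for arms of order two or more.
- Under a ratio condition with constant $\alpha$, the regret is $\tilde O((m/\alpha)^{5/2}d\sqrt T)$. It involves neither the number of arms, nor the number of states, nor a diameter.
- We prove an $\Omega(d\sqrt T)$ lower bound. We also show that, without features, an exponential dependence on $m$ is unavoidable.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 give the algorithm and the results. Section 6 outlines the analysis, Section 7 concludes, and the appendices contain the full proofs.

**Notation.** For distributions $P,Q$ on a finite set, $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\mathsf h^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. Thus $\mathsf h$ is a metric, $\mathsf h^2\le2$, and $\|P-Q\|_1\le2\mathsf h(P,Q)$. The letter $C$ denotes an absolute constant that may change between occurrences. We assume $T\ge2$, set $\iota=\log(2T)$, and let $\tilde O$ hide powers of $\iota$.

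## 2 Related Work

**First-order restless bandits.** The $\tilde O(\sqrt T)$ bound of Ortner et al. (2012) scales with the total number of states, the mixing time, and the product of the arms' diameters. Jung and Tewari (2019) and Jung et al. (2019) prove Bayesian bounds for Thompson sampling. The latter assume a known mixing time and a bounded span. Wang et al. (2020) obtain polynomial constants for a class of birth–death chains. All these analyses represent an arm by its last observed state and the age of that observation.

**Other benchmarks and hidden states.** Grünewälder and Khaleghi (2019) and Khaleghi (2024) allow general mixing processes and learn an approximation to the optimal policy. Barak et al. (2026) compete with the myopic policy. Jiang et al. (2023) state a Bayesian $\tilde O(\sqrt T)$ bound for hidden Markov arms with positive transition and emission matrices. Written as a hidden Markov model on its last $m$ symbols, a chain of order $m\ge2$ has zeros in both. For partially observable MDPs in which several steps are needed to reveal the state, Liu et al. (2022) give polynomial sample complexity, while Chen et al. (2023) prove an $\Omega(T^{2/3})$ regret lower bound. A $\sqrt T$ bound therefore has to use more structure than that.

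**Techniques that we build on.** Linear kernel, or linear mixture, models are studied by Jia et al. (2020), Ayoub et al. (2020) and Zhou et al. (2020). Our counting lemma combines their determinant argument (Abbasi-Yadkori et al., 2011) with the pigeonhole argument of Russo and Van Roy (2013). Our confidence sets use the likelihood, as in Liu et al. (2022). Exploring for $\sqrt T$ rounds before linearizing is used by Liu and Wang (2023) for smooth parametric bandits under a growth condition. Here no smoothness or curvature constant is assumed. Forgetting under a ratio condition is classical (Cappé et al., 2005). Imitating a policy on simulated arms is related to the arguments of Wang et al. (2020) and Hong et al. (2023).

## 3 Preliminaries

There are $n$ independent arms. Arm $i$ emits symbols $y_{i,t}$ from a finite alphabet $\mathcal Y$. Its *context* at time $t$ is $x_{i,t}=(y_{i,t-m+1},\dots,y_{i,t})\in\mathcal Y^m$. In round $t$ the learner pulls an arm $a_t$, observes only $y_{a_t,t}$, and earns $r_{a_t}(y_{a_t,t})\in[0,1]$. The functions $r_i$ are known. The initial contexts are arbitrary and unknown.

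**Definition 3.1.** The bandit is a *linear kernel restless bandit of order $m$* if there are known features $\phi_i(y|x)\in\mathbb R^d$ and an unknown $\theta^*\in\mathbb R^d$ such that, given the past, $y_{i,t}\sim p_{i,\theta^*}(\cdot|x_{i,t-1})$, where
$$p_{i,\theta}(y|x)=\langle\phi_i(y|x),\theta\rangle .$$
The learner knows a set $\Theta\ni\theta^*$ on which every $p_{i,\theta}(\cdot|x)$ is a probability distribution.

No bound on the norms of $\phi$ or $\theta^*$ is needed. A *record* of an arm is an event that prescribes its symbols at some set of times, possibly empty. We make one assumption.

**Assumption 3.2 (Forgetting).** There is a known $\tau\ge1$ such that the following holds for every $\theta\in\Theta$, every arm and every $j\ge1$. Take two laws for $x_0$, and a record within times $1,\dots,j$ that has positive probability under both. Then the two conditional laws of $x_j$ given the record are within $2^{1-j/\tau}$ in total variation.

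For $m=1$, a nonempty record makes the two laws equal, so the assumption holds with $\tau$ equal to the mixing time.

For general $m$, let $\mathsf K_{i,\theta}(x,z)$ be the probability that the $m$ symbols following context $x$ form the word $z$. We say that the *ratio condition* holds with $\alpha\in(0,1]$ if
$$\mathsf K_{i,\theta}(x,z)\ge\alpha\,\mathsf K_{i,\theta}(x',z)\qquad\text{for all }\theta\in\Theta\text{ and all }i,x,x',z. \tag{3.1}$$
Proposition 5.2 shows that this implies Assumption 3.2 with $\tau=m/\alpha$.

**Example 3.3 (Tabular arms).** Arbitrary chains of order $m$ on $S$ symbols satisfy Definition 3.1 with indicator features and $d=nS^{m+1}$. If all transition probabilities are at least $\varepsilon$, then (3.1) holds with $\alpha=\varepsilon^m$. Random rewards with unknown means are handled by rounding the reward at random to a bit and appending it to the symbol. This doubles the alphabet and $d$, and leaves $\alpha$ unchanged.

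**Example 3.4 (Autoregressive channels).** Let $\mathcal Y=\{0,1\}$, let arm $i$ have known covariates $v_i\in\mathbb R^{d_0}$, and let
$$\mathbb P(y_{i,t}=1\mid\text{past})=\langle v_i,\theta_0\rangle+\sum_{j=1}^m\theta_jy_{i,t-j}\in[\varepsilon,1-\varepsilon].$$
Here $d=d_0+m+1$. Changing the initial context changes the probability of the $s$-th symbol of a word by at most $\sum_{j\ge s}|\theta_j|$. Hence (3.1) holds with $\alpha=e^{-A/\varepsilon}$ if $\sum_jj|\theta_j|\le A$ on $\Theta$.

A *belief* $b=(b_1,\dots,b_n)$ is a product distribution on the contexts. Since the arms are independent, the posterior after any history of pulls is again a belief. Let $V_{\theta,h}(b)$ be the largest expected reward that a player who knows $\theta$ can collect in $h$ rounds when the initial contexts have law $b$.

**Definition 3.5.** Let $x_0$ be the vector of initial contexts. The regret is
$$\mathrm{Regret}(T)=V_{\theta^*,T}(\delta_{x_0})-\mathbb E\sum_{t=1}^Tr_{a_t}(y_{a_t,t}).$$

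Our bound involves the span
$$B=\sup\{V_{\theta,h}(b)-V_{\theta,h}(b'):\ \theta\in\Theta,\ h\le T,\ b,b'\text{ beliefs}\}.$$
The algorithm does not need to know $B$, and we bound it in Proposition 5.2.

**Relation to average-reward regret.** The sequence $\max_bV_{\theta^*,h}(b)$ is subadditive in $h$. The optimal average reward $\rho^*$ therefore satisfies $T\rho^*\le V_{\theta^*,T}(\delta_{x_0})+B$. So our bounds also cover the expectation of the regret used by Ortner et al. (2012).

## 4 The Proposed Algorithm

Set
$$\eta=T^{-4},\qquad w=\lceil\tau(1+4\log_2T)\rceil,\qquad L=\Big\lceil\frac{\sqrt T}{d\,\tau^{3/2}}\Big\rceil. \tag{4.1}$$
By Assumption 3.2, $w$ rounds erase the initial condition up to $\eta$.

Let $\Theta_0$ be a maximal $\eta$-separated subset of $\Theta$ in the seminorm $\max_{i,x}\sum_y|\langle\phi_i(y|x),u\rangle|$. In this seminorm $\Theta$ has diameter at most $2$, so a volume comparison gives $|\Theta_0|\le(1+4/\eta)^d$. Put
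$$\beta=4\log(T|\Theta_0|)\le Cd\iota,\qquad E=L+2w+m+1,\qquad K=\lfloor T/E\rfloor.$$

UCRP plays $K$ epochs of $E$ rounds each. To *idle* means to pull arm 1 and discard the observation. The learner idles in any rounds left after the last epoch.

**Algorithm 1 (UCRP).** Set $\mathcal L_1(\theta)=0$ for all $\theta\in\Theta_0$. For $k=1,\dots,K$:

1. Let $\mathcal C_k=\{\theta\in\Theta_0:\mathcal L_k(\theta)\ge\max_{\Theta_0}\mathcal L_k-\beta\}$.
2. Choose $\theta_k\in\arg\max_{\theta\in\mathcal C_k}J(\theta)$ and set $\pi_k=\pi_{\theta_k}$.
3. Idle for $w$ rounds. Then run $\pi_k$ for $L$ rounds, obtaining $(a_t,y_t)_{t=1}^L$.
4. Let $I=a_U$, with $U$ uniform on $\{1,\dots,L\}$. Idle for $w$ rounds. Then pull $I$ for $m+1$ rounds, obtaining a context $x$ followed by a symbol $y$.
5. Set $\mathcal L_{k+1}(\theta)=\mathcal L_k(\theta)+\sum_{t=1}^L\log q_{\theta,t}(y_t)+\log p_{I,\theta}(y|x)$.

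The objects $J(\theta)$, $\pi_\theta$ and $q_{\theta,t}$ are defined next.

**Planning phase (Steps 1 and 2).** We number the rounds of a run $1,\dots,L$ and pretend that the contexts were uniform at time $-2w$. Let $\mu_\theta=(\mu_{i,\theta})_i$ be the resulting law at time $0$, and let $J(\theta)=V_{\theta,L}(\mu_\theta)$.

**Execution phase (Step 3).** A wrong parameter may give the observations probability zero, so we define its belief with restarts. For arm $i$ and time $t$, take the least $s\in[-2w,t]$ such that the arm's record from the current run, restricted to times in $(s,t]$, has positive probability under $\theta$ when $x_{i,s}$ is uniform. The *$\theta$-belief* about arm $i$ is the corresponding conditional law of $x_{i,t}$.

This belief follows Bayes' rule whenever the new observation has positive predicted probability. The deterministic policy $\pi_\theta$ takes an optimal action under $\theta$ for the current $\theta$-belief and the remaining length of the run. We write $q_{\theta,t}$ for the law of $y_t$ predicted by $\theta$ from the $\theta$-belief at time $t-1$.

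**Probing phase (Step 4).** Each epoch observes one complete transition. The probed arm is drawn from the pulls of the preceding run, so probes go to the arms that are in use. This keeps $n$ out of the estimation error.

## 5 Main Theory

We begin with the regret of UCRP.

**Theorem 5.1.** Under Assumption 3.2, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le C\,(B+\tau+m)\,\tau^{3/2}\,d\sqrt T\,\log^6(2T).$$

The next result controls the span.

**Proposition 5.2.** Let $w$ be as in (4.1).

1. Under Assumption 3.2, $B\le5w|\mathcal Y|^{mn}$.
2. Under (3.1), Assumption 3.2 holds with $\tau=m/\alpha$, and $B\le4w$.

**Corollary 5.3.** Under Assumption 3.2 alone, UCRP has regret $\tilde O\big((\tau|\mathcal Y|^{mn}+m)\tau^{3/2}d\sqrt T\big)$. Under (3.1), it has regret
$$\tilde O\big((m/\alpha)^{5/2}d\sqrt T\big).$$

**Remark 5.4.** The first bound extends the $\sqrt T$ rate of Ortner et al. (2012) for aperiodic arms to every order. Like theirs, its constant is exponential in $n$. The second bound is free of $n$ and $|\mathcal Y|$. It gives $\tilde O(nS^3\varepsilon^{-5}\sqrt T)$ for the second-order arms of Example 3.3. For fixed $A$ and $\varepsilon$ it gives $\tilde O(m^{5/2}(d_0+m)\sqrt T)$ in Example 3.4, although each arm has $2^m$ contexts.

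**Remark 5.5.** The result is statistical. UCRP enumerates $\Theta_0$ and plans exactly, and we make no claim of computational efficiency.

We complement these bounds from below.

**Theorem 5.6.**

1. Let $d\ge2$ and $T\ge d^2$. There is a class of dimension $d$ with $m=\alpha=1$ on which every algorithm has worst-case regret at least $(d-1)\sqrt T/16$.
2. Let $S\ge2$ and $T\ge S^m$. There is a class of two-armed bandits of order $m$, with $2S$ symbols and $\alpha=1/2$, on which every algorithm has worst-case regret at least $\sqrt{S^mT}/(768m^2)$.

**Remark 5.7.** By part 1, the powers of $d$ and $T$ in Corollary 5.3 cannot be lowered. By part 2, a bound polynomial in $m$ needs structure such as a feature mapping. We do not claim that the powers of $\tau$, $m$ or $\alpha$ are optimal.

## 6 Proof Sketch of the Main Theory

### 6.1 Proof Sketch of Theorem 5.1

We analyze an *ideal process* with three properties:

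- The parameter $\theta^*$ belongs to $\Theta_0$.
- Each run starts from fresh contexts, generated from uniform ones at time $-2w$.
- Each probe of arm $i$ returns a fresh $x\sim\mu_{i,\theta^*}$ and $y\sim p_{i,\theta^*}(\cdot|x)$.

In this process the $\theta^*$-belief is the true posterior. For a deterministic run policy $\pi$, let $\mathbb E^\pi$ be the expectation over one ideal epoch and $J^\pi$ the expected reward of the run. Define the prediction error and the transition error by
$$e(\pi,\theta)=\frac1L\mathbb E^\pi\sum_{t=1}^L\|q_{\theta,t}-q_{\theta^*,t}\|_1,\qquad g(\pi,\theta)=\frac1L\mathbb E^\pi\sum_{t=1}^Lg_{a_t}(\theta),$$
where $g_i(\theta)=\mathbb E_{x\sim\mu_{i,\theta^*}}\mathsf h^2\big(p_{i,\theta}(\cdot|x),p_{i,\theta^*}(\cdot|x)\big)$.

**Lemma 6.1.** With the expectation on the right taken in the ideal process,
$$\mathrm{Regret}(T)\le2+E+K(B+E-L)+\max_{\theta^*\in\Theta_0}\mathbb E\sum_{k=1}^K\big[J(\theta^*)-J^{\pi_k}\big].$$
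Moreover, $J(\theta)-J^{\pi_\theta}\le(B+1)L\,e(\pi_\theta,\theta)$ for all $\theta\in\Theta_0$.

By Lemma 6.1 and optimism, it suffices to sum the prediction errors. The remaining lemmas concern the ideal process.

**Lemma 6.2.** There is a function $D(\pi,\theta)\ge0$ such that
$$g\le D,\qquad e\le2\sqrt{D/L}+D,$$
and such that, with probability at least $1-1/T$, for all $k$,
$$\theta^*\in\mathcal C_k\qquad\text{and}\qquad\sum_{j<k}D(\pi_j,\theta)\le4\beta\quad\text{for all }\theta\in\mathcal C_k .$$

Lemma 6.2 controls the errors on past policies. To pass to the current policy we need linear structure, and the next lemma provides it.

**Lemma 6.3 (Linearization).** Let $R=500w^3$. For every $\pi$ there is a seminorm $N_\pi$ on $\mathbb R^d$ such that
$$\big|e(\pi,\theta)-N_\pi(\theta-\theta^*)\big|\le R\big(g(\pi,\theta)+\eta\big)\qquad\text{for all }\theta\in\Theta_0.$$

This is the main step. The remainder is the squared distance $g$, whereas $e$ itself can be of order $\sqrt g$. The next lemma is a determinant argument that tolerates such remainders.

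**Lemma 6.4.** Let $\psi_k,u_k\in\mathbb R^d$ for $k\le M$. Suppose that, for all $j,k$,
$$\langle\psi_k,u_k\rangle\ge1,\qquad|\langle\psi_j,u_k\rangle|\le\Lambda,\qquad\sum_{l<k}\min\{\langle\psi_l,u_k\rangle^2,1\}\le\kappa.$$
Then $M\le C(\kappa+1)d\log(2d\Lambda)$.

**Lemma 6.5.** Let $T\ge d^2\tau^3$. On the event of Lemma 6.2,
$$\sum_kg(\pi_k,\theta_k)\le Cd\beta\iota^2,\qquad\sum_ke(\pi_k,\theta_k)\le C\sqrt{d\beta\iota K/L}+CRd\beta\iota^2.$$

*Proof sketch of Theorem 5.1.* Up to logarithms and a common factor $B+\tau+m$, the regret has three parts. Idling, probing and restarting cost $T/L$. The linear part of the prediction error costs $d\sqrt T$. The nonlinear part costs $\tau^3d^2L$. The choice of $L$ balances the first and third. ∎

### 6.2 Proof Sketch of Theorem 5.6

Part 1 uses the hypercube from linear bandits (Dani et al., 2008; Lattimore and Szepesvári, 2020), which also underlies the hard instance of Zhou et al. (2020). In part 2, each of $S^m$ words carries an unknown sign that biases the next reward. An informed player reads a word in $m$ pulls and then acts on its sign. A learner sees each word too rarely to find its sign.

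## 7 Conclusion

Restless bandits with higher-order arms admit $\tilde O(\sqrt T)$ regret against the optimal policy whenever the arms forget their initial condition. Under a ratio condition, the bound has the optimal dependence on the feature dimension and none on the numbers of arms and states. For $m\ge2$, forgetting must hold conditionally on records, which asks for more than mixing. We do not know whether mixing alone suffices. The best dependence on $\tau$ also remains open.

## A Proof of Main Theory

### A.1 Proof of Theorem 5.1

If $T<d^2\tau^3$, then $T\le d\tau^{3/2}\sqrt T$ and there is nothing to prove. Otherwise $L\le2\sqrt T/(d\tau^{3/2})$ and $K\le T/L\le d\tau^{3/2}\sqrt T$.

On the event of Lemma 6.2 we have $J(\theta^*)\le J(\theta_k)$ for all $k$. The complement of this event contributes at most $1$ to the expectation in Lemma 6.1. Lemmas 6.1 and 6.5 therefore give
$$\mathrm{Regret}(T)\le3+E+K(B+2w+m+1)+C(B+1)\Big(\sqrt{d\beta\iota T}+LRd\beta\iota^2\Big).$$
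Substituting $w\le C\tau\iota$, $\beta\le Cd\iota$ and $R\le C\tau^3\iota^3$ proves the theorem. ∎

### A.2 Proof of Theorem 5.6

For $p,q\in[1/4,3/4]$ we use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le16(p-q)^2/3$.

*Part 1.* Index the arms by $a\in\{\pm1\}^{d-1}$ and let $\Delta=1/(8\sqrt T)$. Arm $a$ emits independent bits with mean $1/2+\Delta\langle a,\sigma\rangle$, where $\sigma\in\{\pm1\}^{d-1}$. The reward is the bit. This model is linear in $\theta=(\Delta\sigma,1)$, and all means lie in $[1/4,3/4]$.

Flipping one coordinate of $\sigma$ changes the law of the transcript by at most $64T\Delta^2/3=1/3$ in KL divergence. By Pinsker's inequality the total variation is less than $1/2$. For uniform $\sigma$ we thus have $\mathbb E[\sigma_ja_{t,j}]\le1/2$ for all $t,j$. Comparing with the arm $a=\sigma$ gives average regret at least $T(d-1)\Delta/2$.

*Part 2.* One arm emits independent uniform symbols and always pays $1/2$. The other emits pairs $(s_t,r_t)$ and pays the bit $r_t$. The $s_t$ are independent and uniform on $\{1,\dots,S\}$, and $r_t$ has conditional mean $1/2+\Delta\sigma(c_t)$, where $c_t=(s_{t-m},\dots,s_{t-1})$. Let $N=S^m$ and $\Delta=\sqrt{N/T}/(48m)$. Condition (3.1) holds because $(1-4\Delta)^m\ge1/2$. Draw the signs $\sigma(c)$ and the initial word uniformly.

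An informed player can pull the second arm $m$ times, pull it once more exactly when $\sigma(c_t)=1$, and repeat. Its average gain over $T/2$ is
$$\Big\lfloor\frac T{m+1}\Big\rfloor\frac\Delta2\ge\frac{T\Delta}{8m}.$$

Now give the learner the whole sequence $(s_t)$ and all past bits. Let $N_c$ be the number of $t\le T$ with $c_t=c$. Given $(s_t)$, flipping $\sigma(c)$ changes the law of the bits by at most $64N_c\Delta^2/3$ in KL divergence. By Pinsker's inequality, the learner's conditional expected gain in round $t$ is at most $2\Delta^2\sqrt{N_{c_t}}$.

For $t\ne t'$ we have $\mathbb P(c_t=c_{t'})=1/N$, even when the two words overlap. So $\mathbb EN_{c_t}\le2T/N$, and the learner's total gain is at most $3\Delta^2T\sqrt{T/N}=T\Delta/(16m)$. The average regret is therefore at least $T\Delta/(16m)=\sqrt{NT}/(768m^2)$. ∎

## B Proof of Lemmas in Section 6.1

We use two elementary facts. First, $\sqrt P+\sqrt Q\le2\sqrt P+|\sqrt Q-\sqrt P|$ and the Cauchy–Schwarz inequality give, for any function $f$,
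$$\sum_z|Q(z)-P(z)|\,|f(z)|\le2\,\mathsf h(P,Q)\sqrt{\mathbb E_Pf^2}+\mathsf h^2(P,Q)\,\|f\|_\infty. \tag{B.1}$$

**Lemma B.1.** Suppose that, for each arm, its path laws in two bandits are within $\delta$ in total variation. Then the transcripts of any policy over $h$ rounds are within $h\delta$, and its expected rewards are within $h^2\delta$.

*Proof.* Couple the two paths of each arm optimally, independently across arms. Draw the pair when the arm is first pulled. At most $h$ pairs are drawn, and each disagrees with probability at most $\delta$. ∎

### B.1 Proof of Lemma 6.1

Replace $\theta^*$ by a point of $\Theta_0$ within distance $\eta$. Each arm's path law moves by at most $T\eta$. By Lemma B.1 the regret changes by at most $2T^3\eta\le1$.

Conditionally on everything before an idle period, each context at any fixed time after that period has law within $\eta$ of $\mu_{i,\theta^*}$. This is Assumption 3.2 with the empty record. By Lemma B.1, each run is within $L\eta$ of an ideal run, and each probe is within $\eta$ of an ideal probe. The retained data are therefore within $T\eta$ of the ideal data. So the expected total reward of the runs changes by at most $T^2\eta\le1$. All other rewards are nonnegative.

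Splitting the comparator's horizon into $K$ pieces of length $L$ and a remainder gives
$$V_{\theta^*,T}(\delta_{x_0})\le K\max_bV_{\theta^*,L}(b)+T-KL\le K\big(J(\theta^*)+B\big)+K(E-L)+E.$$
This proves the first claim.

For the second claim, run $\pi_\theta$ and let $b_t$ be the $\theta$-belief. Let $b_t^y$ be its value when $y_t=y$, and put $F_t(y)=r_{a_t}(y)+V_{\theta,L-t}(b_t^y)$. Bellman's equation reads $V_{\theta,L-t+1}(b_{t-1})=\langle q_{\theta,t},F_t\rangle$. The true conditional mean of $F_t(y_t)$ is $\langle q_{\theta^*,t},F_t\rangle$. Telescoping gives
$$J(\theta)-J^{\pi_\theta}=\mathbb E^{\pi_\theta}\sum_{t=1}^L\langle q_{\theta,t}-q_{\theta^*,t},F_t\rangle.$$
The values of $F_t$ lie in an interval of length $B+1$, which proves the claim. ∎

### B.2 Proof of Lemma 6.2

For one epoch, let
$$X=\sum_t\mathsf h^2(q_{\theta,t},q_{\theta^*,t}),\qquad Y=\mathsf h^2\big(p_{I,\theta}(\cdot|x),p_{I,\theta^*}(\cdot|x)\big),\qquad D(\pi,\theta)=\mathbb E^\pi\min\{X+Y,2\}.$$
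Since $Y\le2$ and $\mathbb E^\pi Y=g$, we have $g\le D$. Also
$$\frac1L\sum_t\|q_{\theta,t}-q_{\theta^*,t}\|_1\le\min\{2,2\sqrt{X/L}\}\le2\sqrt{\min\{X,2\}/L}+\min\{X,2\}.$$
Jensen's inequality gives $e\le2\sqrt{D/L}+D$.

Let $Z$ be the epoch's likelihood ratio of $\theta$ to $\theta^*$, formed from the terms in Step 5. For any distributions $p,q$,
$$\mathbb E_p\sqrt{q/p}=1-\mathsf h^2(p,q)/2\le e^{-\mathsf h^2(p,q)/2}.$$
Successive conditioning gives $\mathbb E^\pi[Z^{1/2}e^{(X+Y)/2}]\le1$. By Cauchy–Schwarz and $e^{-z/2}\le1-\min\{z,2\}/4$ for $z\ge0$,
$$\mathbb E^\pi Z^{1/4}\le\big(\mathbb E^\pi e^{-(X+Y)/2}\big)^{1/2}\le e^{-D/8}.$$
Hence the exponential of
$$\tfrac14\big(\mathcal L_k(\theta)-\mathcal L_k(\theta^*)\big)+\tfrac18\sum_{j<k}D(\pi_j,\theta) \tag{B.2}$$
is a nonnegative supermartingale in $k$ that starts at $1$. By Ville's inequality and a union bound, with probability at least $1-1/T$ the quantity (B.2) is at most $\beta/4$ for all $k$ and all $\theta\in\Theta_0$.

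Since $D\ge0$, this gives $\theta^*\in\mathcal C_k$. For $\theta\in\mathcal C_k$, the first term of (B.2) is at least $-\beta/4$, so $\sum_{j<k}D(\pi_j,\theta)\le4\beta$. ∎

### B.3 Proof of Lemma 6.3

Fix a round $t\in\{1,\dots,L\}$ and an arm $i$, and drop $i$ from the notation where possible. Let $t_0=t-1-w$. The *window* consists of the $W=w+1$ times $t_0+1,\dots,t$.

**Step 1: restriction to the window.** Let $\mathcal H$ be generated by the record of arm $i$ up to time $t_0$ and the complete paths of all other arms. Let $c$ be the conditional law of $x_{t_0}$ given $\mathcal H$. Let $P$ and $Q$ be the laws of
$$z=(x_{t_0},y_{t_0+1},\dots,y_t)$$
when $x_{t_0}\sim c$ and the transitions follow $\theta^*$ and $\theta$, respectively. Then $P$ is the true conditional law of $z$.

Let $o$ be the arm's record at times $t_0+1,\dots,t-1$. Given $\mathcal H$, the policy acts on this arm as a deterministic decision tree. So the possible records partition the paths $z$, and a path produces $o$ exactly when it agrees with $o$.

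On $\{a_t=i\}$ we have $q_{\theta^*,t}=P(\cdot|o)$, the conditional law of $y_t$. We claim that also
$$\|q_{\theta,t}-Q(\cdot|o)\|_1\le2\eta. \tag{B.3}$$
Suppose that $Q(o)>0$. Then $o$ is possible under $\theta$ from a uniform context at $t_0$. So the restart time of the $\theta$-belief at time $t-1$ is at most $t_0$. That belief is therefore obtained by starting from some law at $t_0$ and conditioning on $o$, and Assumption 3.2 gives (B.3). If $Q(o)=0$, we define $Q(\cdot|o)$ to be the prediction from the $\theta$-belief, and (B.3) is trivial.

**Step 2: expansion of the path law.** Let $u=\theta-\theta^*$ and $\Delta(y|x)=\langle\phi(y|x),u\rangle$. For $s$ in the window, put
$$p_s=p_{\theta^*}(y_s|x_{s-1}),\qquad\Delta_s=\Delta(y_s|x_{s-1}),\qquad p'_s=p_s+\Delta_s.$$
Also put
$$\epsilon_s^2=\mathbb E_P\,\mathsf h^2\big(p_\theta(\cdot|x_{s-1}),p_{\theta^*}(\cdot|x_{s-1})\big),\qquad G=W\sum_s\epsilon_s^2\ \ge\Big(\sum_s\epsilon_s\Big)^2.$$

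Consider the hybrid laws that use $\theta^*$ up to some time and $\theta$ afterwards. Consecutive hybrids are at Hellinger distance $\epsilon_s$. Hence
$$\mathsf h(P,Q)\le\sqrt G. \tag{B.4}$$

Define the signed measure
$$\dot P_u(z)=c(x_{t_0})\sum_s\Delta_s\prod_{v\ne s}p_v,$$
which is linear in $u$. Expand $\prod_s(p_s+\Delta_s)$ and group the terms by the first two positions at which $\Delta$ occurs. This gives
$$(Q-P-\dot P_u)(z)=c(x_{t_0})\sum_{s<s'}\Delta_s\Delta_{s'}\prod_{v<s',\,v\ne s}p_v\prod_{v>s'}p'_v .$$
The $\ell_1$ norm of the $(s,s')$ term is
$$\sum_{x,y}P(x_{s-1}=x)\,|\Delta(y|x)|\,f(x,y),$$
where $f(x,y)$ is the mean of $\|\Delta(\cdot|x_{s'-1})\|_1$ for the $\theta^*$-chain continued from $x_{s-1}=x$, $y_s=y$.

We have $0\le f\le2$, and $\mathbb E_Pf^2\le4\epsilon_{s'}^2$ by Jensen's inequality. Apply (B.1) to the laws $P(x_{s-1}=x)p_{\theta^*}(y|x)$ and $P(x_{s-1}=x)p_\theta(y|x)$. It bounds the norm of the $(s,s')$ term by $4\epsilon_s\epsilon_{s'}+2\epsilon_s^2$. Summing over pairs,
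$$\|Q-P-\dot P_u\|_1\le4G. \tag{B.5}$$

**Step 3: conditioning on the record.** For $P(o)>0$, define
$$\ell_{t,i}(u)(y)=\frac{\dot P_u(o,y)-P(y|o)\dot P_u(o)}{P(o)}.$$
This is a random linear map of $u$, and the map does not depend on $\theta$. Using $Q(o,y)=Q(o)Q(y|o)$, one checks the identity
$$P(o)\big[Q(y|o)-P(y|o)\big]=(Q-P)(o,y)-P(y|o)(Q-P)(o)-(Q-P)(o)\big[Q(y|o)-P(y|o)\big].$$
Let $\xi(o)=\|Q(\cdot|o)-P(\cdot|o)\|_1$ if $P(o)>0$, and $\xi(o)=0$ otherwise. The identity and (B.5) give
$$\mathbb E_P\big\|Q(\cdot|o)-P(\cdot|o)-\ell_{t,i}(u)\big\|_1\le8G+\sum_o|Q(o)-P(o)|\,\xi(o).$$

By data processing and (B.4), the law $Q(o,y)$ is within Hellinger distance $\sqrt G$ of both $P(o,y)$ and $P(o)Q(y|o)$. The latter two are therefore within $2\sqrt G$ of each other, which gives $\mathbb E_P\xi^2\le16G$. By (B.1) and $\xi\le2$, the last sum is at most $8G+2G$. Thus
$$\mathbb E_P\big\|Q(\cdot|o)-P(\cdot|o)-\ell_{t,i}(u)\big\|_1\le18G. \tag{B.6}$$

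**Step 4: the policy's choice of arms.** Define $\mathcal H'\subseteq\mathcal H$ like $\mathcal H$, with $t_0-w$ in place of $t_0$. Note that $t_0-w\ge-2w$. Let $A_{t,i}$ be the event that the run pulls arm $i$ at some time in $(t_0-w,t]$. It contains $\{a_t=i\}$. It is also $\mathcal H'$-measurable, because the first such pull is decided before any new symbol of arm $i$ is seen.

Given $\mathcal H'$, for each $s$ in the window, $x_{s-1}$ has evolved for at least $w$ steps without conditioning. Its law is therefore within $\eta$ of $\mu_{i,\theta^*}$, and
$$\mathbb E^\pi[G\mid\mathcal H']\le W^2\big(g_i(\theta)+2\eta\big).$$
Together with (B.3) and (B.6), this gives
$$\mathbb E^\pi\Big[\mathbf 1\{a_t=i\}\big\|q_{\theta,t}-q_{\theta^*,t}-\ell_{t,i}(u)\big\|_1\Big]\le2\eta\,\mathbb P(a_t=i)+18W^2\big(g_i(\theta)+2\eta\big)\mathbb P(A_{t,i}).$$
A union bound gives $\sum_t\mathbb P(A_{t,i})\le(2w+1)\sum_t\mathbb P(a_t=i)$.

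Define the seminorm
$$N_\pi(u)=\frac1L\mathbb E^\pi\sum_t\|\ell_{t,a_t}(u)\|_1.$$
Summing the previous bound over $t$ and $i$, we obtain
$$|e(\pi,\theta)-N_\pi(u)|\le2\eta+18(w+1)^2(2w+1)\big(g(\pi,\theta)+2\eta\big)\le500w^3\big(g(\pi,\theta)+\eta\big).\qquad∎$$

### B.4 Proof of Lemma 6.4

Open $\lfloor\kappa\rfloor+1$ empty groups and process the indices in order. Place $k$ in a group whose current members $j$ satisfy $\sum_j\min\{\langle\psi_j,u_k\rangle^2,1\}<1$. Such a group exists by the third hypothesis. No term of this sum is truncated, so $\sum_j\langle\psi_j,u_k\rangle^2<1$.

By restricting to their span, we may assume that the $u_k$ span $\mathbb R^d$. Choose $d$ of them with the largest absolute determinant as a basis, and write the $\psi_j$ in the dual basis. Then $\|u_k\|_\infty\le1$ by Cramer's rule, and $\|\psi_j\|_\infty\le\Lambda$.

Within one group, let $\Sigma_k=\mathbf I/d+\sum_{j<k}\psi_j\psi_j^\top$. Then $u_k^\top\Sigma_ku_k\le2$, so Cauchy–Schwarz gives $\psi_k^\top\Sigma_k^{-1}\psi_k\ge1/2$. Each member thus multiplies the determinant by at least $3/2$. Bounding the final determinant through the trace, a group of size $M'$ satisfies
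$$(3/2)^{M'}\le(1+M'd\Lambda^2)^d.$$
Since $\Lambda\ge1$, this gives $M'\le Cd\log(2d\Lambda)$. ∎

### B.5 Proof of Lemma 6.5

Write $u_k=\theta_k-\theta^*$, $\bar g_k=g(\pi_k,\theta_k)$ and $D_{jk}=D(\pi_j,\theta_k)$. We have $\sum_{j<k}D_{jk}\le4\beta$. Fix $\rho\in[1/T,2]$.

**Transition errors.** Let $\omega_k$ be the law of the probed arm under $\pi_k$, and set
$$M_{k,\theta}(i,x,y)=\omega_k(i)\,\mu_{i,\theta^*}(x)\,p_{i,\theta}(y|x).$$
This is linear in $\theta$, and $g(\pi_k,\theta)=\mathsf h^2(M_{k,\theta},M_{k,\theta^*})$.

Consider only the epochs with $\bar g_k>\rho$. For these, with the convention $0/0=0$, define
$$f_k=\frac{\sqrt{M_{k,\theta_k}}-\sqrt{M_{k,\theta^*}}}{\sqrt{M_{k,\theta_k}}+\sqrt{M_{k,\theta^*}}},\qquad\psi_k=\frac1{\bar g_k}\sum_{i,x,y}\omega_k(i)\mu_{i,\theta^*}(x)f_k(i,x,y)\,\phi_i(y|x).$$
Then $\langle\psi_k,u_k\rangle=1$, $|f_k|\le1$ and $\mathbb E_{M_{k,\theta^*}}f_k^2\le\bar g_k$.

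By (B.1), $|\langle\psi_j,u_k\rangle|\le2\sqrt\zeta+\zeta$ with $\zeta=g(\pi_j,\theta_k)/\rho\le2T$. Hence
$$|\langle\psi_j,u_k\rangle|\le6T,\qquad\min\{\langle\psi_j,u_k\rangle^2,1\}\le9D_{jk}/\rho.$$
By Lemma 6.4, at most $Cd\beta\iota/\rho$ epochs have $\bar g_k>\rho$. Integrating over $\rho$ gives
$$\sum_k\bar g_k\le K/T+Cd\beta\iota^2\le Cd\beta\iota^2.$$

**Prediction errors.** Write $N_k=N_{\pi_k}$, and consider only the epochs with $N_k(u_k)>\rho$. By the Hahn–Banach theorem there are $\psi_k$ with
$$\langle\psi_k,u_k\rangle=N_k(u_k)/\rho,\qquad|\langle\psi_k,u\rangle|\le N_k(u)/\rho\quad\text{for all }u.$$
Lemma 6.3 gives $|\langle\psi_j,u_k\rangle|\le(2+3R)T$, which is polynomial in $T$ because $\tau\le T$. Lemmas 6.2 and 6.3 together give
$$N_j(u_k)\le2\sqrt{D_{jk}/L}+2R(D_{jk}+\eta).$$
For $a,b\ge0$ we have $\min\{(a+b)^2,1\}\le2a^2+2b$. Using also $K\eta\le1$,
$$\sum_{j<k}\min\{\langle\psi_j,u_k\rangle^2,1\}\le C\Big(\frac\beta{L\rho^2}+\frac{R\beta}\rho\Big).$$
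By Lemma 6.4, the number of epochs with $N_k(u_k)>\rho$ is at most
$$\min\Big\{K,\frac{Cd\beta\iota}{L\rho^2}\Big\}+\frac{CRd\beta\iota}\rho .$$
Integrating over $\rho\in[1/T,2]$ gives
$$\sum_k\min\{N_k(u_k),2\}\le C\sqrt{d\beta\iota K/L}+CRd\beta\iota^2.$$
Finally, $e\le2$ and Lemma 6.3 give $e(\pi_k,\theta_k)\le\min\{N_k(u_k),2\}+R(\bar g_k+\eta)$. The bound on $\sum_k\bar g_k$ completes the proof. ∎

## C Proof of Proposition 5.2

Fix $\theta\in\Theta$ and drop it from the notation. We use $0\le V_{h+j}(b)-V_h(b)\le j$ throughout.

### C.1 Proof of Part 1

Let $M=|\mathcal Y|^{mn}$. We may assume that $|\mathcal Y|\ge2$, $n\le T$ and $2w<h\le T$, since the claim is trivial otherwise. Moving each arm's context law by $\eta$ then changes any expected total reward by at most $nT\eta\le1/4$.

Let $U_h=\mathbb E_{x\sim\mu}V_h(\delta_x)$ and $\underline V_h=\inf_bV_h(b)$. After $w$ rounds, each context has law within $\eta$ of $\mu_i$. Revealing all contexts at that time can only help, so
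$$V_h(b)\le w+U_h+1/4.$$
Idling until that time gives $V_h(b)\ge V_{h-w}(\mu)-1/4$.

To bound $V_{h-w}(\mu)$ from below, let $x\sim\mu$ be the true contexts and draw an independent uniform guess $\hat x$. For $w$ rounds, follow an optimal $(h-w)$-round policy for $\delta_{\hat x}$, acting arbitrarily after an impossible observation. Then play optimally from the true posterior.

The event $\hat x=x$ has probability $1/M$, and given this event $x$ still has law $\mu$. On this event, Assumption 3.2 shows that each arm's posterior is within $\eta$ of the posterior of a player who knew $x$. So the conditional mean of the continuation value is at least $U_{h-w}-w-1/4$. Off this event, the continuation value is at least $\underline V_{h-2w}$. Therefore
$$\underline V_h\ge\frac1M\Big(U_h-2w-\frac14\Big)+\Big(1-\frac1M\Big)(\underline V_h-2w)-\frac14 .$$
This gives $U_h-\underline V_h\le M(2w+1)$. Hence $B\le w+1+M(2w+1)\le5wM$. ∎

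### C.2 Proof of Part 2

**Forgetting.** Given a record, the contexts $x_0,x_m,x_{2m},\dots$ form a Markov chain. Its kernels do not depend on the initial law, and have the form
$$\mathsf K^f(x,z)=\frac{\mathsf K(x,z)f(z)}{(\mathsf Kf)(x)},\qquad f\ge0.$$
For two contexts, ordered so that $(\mathsf Kf)(x)\le(\mathsf Kf)(x')$, condition (3.1) gives $\mathsf K^f(x,\cdot)\ge\alpha\mathsf K^f(x',\cdot)$. Each kernel thus contracts total variation by the factor $1-\alpha$. The steps after the last multiple of $m$ do not increase it. The distance at time $j$ is therefore at most
$$(1-\alpha)^{\lfloor j/m\rfloor}\le2^{1-\alpha j/m}.$$

**Beliefs that differ on few arms.** Let $\Omega_h(F)$ be the supremum of $V_h(b)-V_h(b')$ over beliefs that agree outside a set $F$ of arms. Set $\Omega_h=0$ for $h\le0$.

Take such $b,b'$, and let $\nu_i,\nu_i'$ be the corresponding laws of the next $m$ symbols of arm $i$. By (3.1), for $i\in F$ we can write $\nu_i=\alpha\nu_i'+(1-\alpha)\nu_i''$ for some distribution $\nu_i''$. Form $F'\subseteq F$ by keeping each arm independently with probability $1-\alpha$. The bandit started from $b$ can then be generated by using $\nu_i''$ on $F'$ and $\nu_i'$ elsewhere. Telling $F'$ to the player can only increase its value.

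If $F'=\emptyset$, the informed player faces exactly the bandit started from $b'$. Otherwise, a player started from $b'$ imitates it for $m$ rounds. The imitator pulls the same arms, and supplies simulated symbols for the arms in $F'$ and true symbols for the others. This loses at most $m$, and afterwards the two posteriors agree outside $F'$. Hence
$$\Omega_h(F)\le\mathbb E\big[m\mathbf 1\{F'\ne\emptyset\}+\Omega_{h-m}(F')\big].$$
We may assume $w<T$, so that $m<T$. For $|F|\le T$ and $h\le T$, iteration gives
$$\Omega_h(F)\le m\sum_{l=1}^{\lceil h/m\rceil}\min\{1,|F|(1-\alpha)^l\}\le w+2T^2\eta\le w+1, \tag{C.1}$$
because $(1-\alpha)^l\le\eta$ when $lm>w$.

**Arbitrary beliefs.** Let $w<h\le T$, and run an optimal policy from $b$ for $w$ rounds. Let $c$ be its posterior and $F$ the set of arms it pulled, so that $|F|\le w$. Let $c'$ be the belief obtained from $b'$ after $w$ idle rounds.

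For $i\notin F$ we have $\mathrm{TV}(c_i,c_i')\le\eta$. By Lemma B.1, replacing these components of $c$ by those of $c'$ changes the value by at most $1$. By (C.1), replacing the remaining components changes it by at most $w+1$. Therefore
$$V_h(b)\le w+\mathbb EV_{h-w}(c)\le2w+2+V_{h-w}(c')\le4w+V_h(b').\qquad∎$$

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M. and Yang, L. (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- Barak, O., Gafni, T., Ginzach, S. and Cohen, K. (2026). Learning the myopic policy in restless bandits with unknown Markovian dynamics. arXiv:2612.03635.
- Cappé, O., Moulines, E. and Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.
- Chen, F., Wang, H., Xiong, C., Mei, S. and Bai, Y. (2023). Lower bounds for learning in revealing POMDPs. *ICML*.
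- Dani, V., Hayes, T. and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Grünewälder, S. and Khaleghi, A. (2019). Approximations of the restless bandit problem. *JMLR*.
- Hong, Y., Xie, Q., Chen, Y. and Wang, W. (2023). Restless bandits with average reward: Breaking the uniform global attractor assumption. *NeurIPS*.
- Jia, Z., Yang, L., Szepesvári, C. and Wang, M. (2020). Model-based reinforcement learning with value-targeted regression. *L4DC*.
- Jiang, B., Jiang, B., Li, J., Lin, T., Wang, X. and Zhou, C. (2023). Online restless bandits with unobserved states. *ICML*.
- Jung, Y. H., Abeille, M. and Tewari, A. (2019). Thompson sampling in non-episodic restless bandits. arXiv:1910.05654.
- Jung, Y. H. and Tewari, A. (2019). Regret bounds for Thompson sampling in episodic restless bandit problems. *NeurIPS*.
- Khaleghi, A. (2024). Restless linear bandits. arXiv:2405.10817.
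- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Liu, C. and Wang, Y.-X. (2023). Global optimization with parametric function approximation. *ICML*.
- Liu, Q., Chung, A., Szepesvári, C. and Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Ortner, R., Ryabko, D., Auer, P. and Munos, R. (2012). Regret bounds for restless Markov bandits. *ALT*. arXiv:1209.2693.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Wang, S., Huang, L. and Lui, J. C. S. (2020). Restless-UCB, an efficient and low-complexity algorithm for online restless bandits. *NeurIPS*.
- Zhou, D., He, J. and Gu, Q. (2020). Provably efficient reinforcement learning for discounted MDPs with feature mapping. arXiv:2006.13165.
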